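\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\ARF}{\mathrm{ARF}}
\newcommand{\e}{\varepsilon}
\newcommand{\z}{\mathbf{z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Semiparametric Local Projections with External Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an external instrument can point identify the average response to a structural shock of finite size in a nonlinear dynamic model. The outcome equation and the measurement error in the instrument may be of unknown form, and neither a recursive ordering nor invertibility is needed. The key conditions are that the shock enters one observed variable additively and that some reweighting of the instrument translates the distribution of that variable. Average responses and their linear combinations are the only impulse responses identified throughout this class of models. We give an estimator that is $\sqrt{T}$-consistent and asymptotically normal when two integral equations have regular solutions, and we show that regular $\sqrt{T}$ estimation requires both equations to be solvable. When the policy rule has nonlinear contemporaneous feedback but no omitted variables, any relevant instrument identifies the responses, even a binary one.

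\medskip
\noindent JEL codes: C14, C26, C32, C36

\noindent Keywords: impulse response, local projection, external instrument, nonlinear structural model, noninvertibility, double robustness.
\end{abstract}

\section{Introduction}

Much of the evidence on how macroeconomic shocks propagate comes from external instruments. A narrative record or a high-frequency price change is treated as a noisy measure of a structural shock, and the impulse response function (IRF) is estimated by an instrumental variable local projection (LP-IV). In linear models this approach needs no recursive ordering, does not require the shock to be recoverable from the observed series, and tolerates noise in the instrument (Stock and Watson (2018)).

To our knowledge, there is no comparable result for responses that depend on the sign or the size of the shock. In a nonlinear model, noise in the instrument distorts the shape of the response as well as its scale, and dividing by a first-stage coefficient cannot undo this. Gon\c{c}alves, Herrera, Kilian, Pesavento and Kelanemer Holban (2026), henceforth GHKPK, estimate the average response to a shock of size $\delta$ at rate $\sqrt{T}$ without restricting the outcome equation. They require the policy variable $x_t$ to be predetermined given the controls, and they leave identification by instruments as an open question (their Remark 2).

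This paper answers that question. Suppose that the shock $\e_{1t}$ moves $x_t$ one for one on impact, and that $x_t$ may also respond to all other shocks, observed or not. We look for a function $r(w_t)$ of the instrument such that weighting the observations by $1+r(w_t)$ turns the distribution of $x_t$ into that of $x_t+\delta$. This condition involves only observables. Our main result is that any such function satisfies
\[
E\left[y_{t+h}(\e_{1t}+\delta)-y_{t+h}(\e_{1t})\right]=E\left[r(w_t)\,y_{t+h}\right]
\]
for every outcome and horizon. The reason is that weights based on a valid instrument can change the distribution of $\e_{1t}$ and nothing else, and the only change in that distribution that translates $x_t$ is a translation. Linear LP-IV uses weights that shift the mean of $x_t$. Shifting its whole distribution delivers the nonlinear response.

Four further results complete the analysis. First, the result holds only for the average response used by GHKPK and for its linear combinations. No other definition of a nonlinear IRF is identified throughout the model. Second, the average response can also be computed from a nonparametric IV regression of $y_{t+h}$ on $x_t$, although that regression has no structural meaning here. Completeness, the usual identifying condition for such regressions, is not sufficient on its own. Third, we give a doubly robust estimator that needs no cross-fitting and no assumed convergence rates, and we show that its two existence conditions are necessary for regular $\sqrt{T}$ estimation. Fourth, if $x_t$ responds nonlinearly to current outcomes, so that the impact effect is not constant, any relevant instrument identifies the shock provided the policy rule has no omitted variables.

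Our paper is related to recent work on instruments in nonlinear time series models. Rambachan and Shephard (2021) and Koles\'ar and Plagborg-M\o ller (2025) show that linear projections on a proxy recover weighted averages of marginal effects. The weights depend on the proxy, and the estimand is not the response to a shock of a chosen sign and size. Debortoli, Forni, Gambetti and Sala (2023), Duffy and Mavroeidis (2026) and Virolainen (2026) identify nonlinear structural VAR models in which the shock is a function of the observed series. Yu, Chen, Du and Li (2026) develop debiased LP-IV inference for a linear response.

We also build on the cross-sectional literature. An additive first stage in an \emph{observed} instrument is known to identify the average marginal effect (Schennach, White and Chalak (2012), Chernozhukov, Fern\'andez-Val, Newey and Quintas-Martinez (2026)). Methods for latent regressors or instruments, such as Hu and Schennach (2008) and the proxy version of Schennach et al.\ (2012), recover the distribution of the latent variable. In our model neither that distribution nor the structural function need be identified. The pair of integral equations that we use is familiar from inference on functionals of nonparametric IV regressions (Newey and Powell (2003), Severini and Tripathi (2012), Bennett et al.\ (2023)) and from proximal causal inference (Miao, Geng and Tchetgen Tchetgen (2018), Olivas-Martinez et al.\ (2025)). In those papers the treatment is observed. Here the intervention is on a latent variable and the outcome equation is nonseparable.

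Section~\ref{sec:framework} describes the model and Section~\ref{sec:irf} the impulse responses. Section~\ref{sec:ident} contains the identification results, Section~\ref{sec:est} covers estimation and inference, and Section~\ref{sec:cond} treats conditional responses. Section~\ref{sec:concl} concludes. All proofs are in Appendices~\ref{app:ident} and~\ref{app:est}.

\section{Framework}\label{sec:framework}

Let $\e_{1t}$ be the unobserved scalar shock of interest. Let $U_{t+h}$ collect everything else that determines $x_t$ and $y_{t+h}$: the other current shocks, future shocks, and the history of the economy, whether observed or not. The model is
\begin{align}
x_t&=\e_{1t}+v_t,\qquad v_t=v(U_{t+h}),\label{eq:S1}\\
y_{t+h}&=m_h(\e_{1t},U_{t+h}),\label{eq:S2}
\end{align}
where $v$ and $m_h$ are unknown measurable functions. We observe $x_t$, $y_{t+h}$, an instrument $w_t$ that may be a vector, and controls $\z_{t-1}$ that are a function of $U_{t+h}$. The vector of controls may be empty.

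\begin{assumption}\label{A:valid}
$(\e_{1t},w_t)\perp U_{t+h}\mid\z_{t-1}$.
\end{assumption}

\begin{assumption}\label{A:cf}
Almost surely, the function $s\mapsto E(e^{isv_t}\mid\z_{t-1})$ is nonzero on a dense subset of $\mathbb{R}$.
\end{assumption}

Assumption~\ref{A:valid} is instrument validity. It does not restrict how $w_t$ relates to $\e_{1t}$, so the instrument may be censored, nonmonotone or subject to nonclassical error. If $(\e_{1t},w_t)\perp U_{t+h}$, no controls are needed, however large the state of the economy. Assumption~\ref{A:cf} holds whenever the conditional characteristic function of $x_t$ has the same property, for instance when $x_t$ has an exponential moment.

Equation \eqref{eq:S1} is the unit effect normalization of linear LP-IV. In a nonlinear model it is a substantive restriction, because it makes the impact effect on $x_t$ constant. Some restriction of this kind is needed, since otherwise any monotone transformation of $\e_{1t}$ would also be a shock and the size $\delta$ would have no meaning. The following examples satisfy \eqref{eq:S1} and \eqref{eq:S2} with serially and mutually independent shocks.

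\begin{example}[Recursive Model with a Latent State]\label{ex:rec}
Let $x_t=\phi(\xi_{t-1})+\e_{1t}$ and $y_t=\mu(x_t,\xi_{t-1},\e_{2t})$, where $\xi_{t-1}$ is the state of the economy. If $\xi_{t-1}=\z_{t-1}$, this is the model of GHKPK, and Assumptions~\ref{A:valid} and~\ref{A:cf} hold with $w_t=x_t$. If part of the state is unobserved, or if $x_t$ is measured with error, the shock cannot in general be recovered from the data.
\end{example}

\begin{example}[Policy Response to Current Shocks]
Let $x_t=\phi(\xi_{t-1},\e_{2t})+\e_{1t}$ and $y_t=\mu(x_t,\xi_{t-1},\e_{2t})$, where $\e_{2t}$ has any dimension. Now $x_t$ is not predetermined. The function $\mu$ may involve transformed regressors, endogenous regimes and interactions.
\end{example}

\begin{example}[Simultaneity]
Let $x_t=\beta_1y_t+\phi(\xi_{t-1})+e_{t}$ and $y_t=\beta_2x_t+\mu(\xi_{t-1},\e_{2t})$, with $\beta_1\beta_2\neq1$. Then \eqref{eq:S1} holds with $\e_{1t}=e_{t}/(1-\beta_1\beta_2)$. Responses at horizons $h\ge1$ may be arbitrarily nonlinear, as may the impact responses of variables outside the policy rule.
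\end{example}

Simultaneous systems with nonlinear impact effects need not satisfy \eqref{eq:S1}. We treat them separately in Theorem~\ref{T:feedback}.

\section{Population impulse response functions}\label{sec:irf}

The potential outcome for a shock value $e$ is $y_{t+h}(e)=m_h(e,U_{t+h})$. We assume throughout that $y_{t+h}(\e_{1t})$ and $y_{t+h}(\e_{1t}+\delta)$ are integrable. Our target is that of GHKPK.

\begin{definition}\label{D:arf}
The average response function is $\ARF_h(\delta)=E[y_{t+h}(\e_{1t}+\delta)-y_{t+h}(\e_{1t})]$. We also denote it by $\theta_{0,h}$.
\end{definition}

To compare this with other definitions, suppose that there are no controls. Let $P$ be the distribution of $\e_{1t}$ and let $\Psi_h(e)=E[y_{t+h}(e)]$. Let $\mathcal{P}$ be the set of distributions with mean zero, finite variance, a positive density and a characteristic function without zeros.

\begin{definition}\label{D:concept}
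A response concept $L$ assigns to each $P\in\mathcal{P}$ a signed measure $L(P)$ of total mass zero, with total variation bounded uniformly in $P$. The associated impulse response is $\int\Psi_h\,dL(P)$.
\end{definition}

Definition~\ref{D:concept} covers every comparison of the mean outcome under a perturbed and a baseline distribution of the shock, however these distributions depend on $P$. Besides $\ARF_h(\delta)$, it includes the fixed-baseline response $\Psi_h(e+\delta)-\Psi_h(e)$ and the generalized response $\Psi_h(\delta)-E(y_{t+h})$ in the spirit of Koop, Pesaran and Potter (1996). It also includes responses to shocks measured in standard deviations or quantiles, and responses to changes in volatility. The choice among these concepts is usually made on grounds of interpretation. With an external instrument, it also determines whether the response is identified.

\section{Identification}\label{sec:ident}

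Write $X_t=(x_t,\z_{t-1})$, $X_t^\delta=(x_t+\delta,\z_{t-1})$ and $W_t=(w_t,\z_{t-1})$. Both parts of the next definition refer only to observables.

\begin{definition}
A function $r$ with $E|r(W_t)|<\infty$ is a shifting weight if
\begin{equation}\label{eq:r}
E[r(W_t)k(X_t)]=E[k(X_t^\delta)-k(X_t)]\quad\text{for all bounded measurable }k.
\end{equation}
A function $g$ with $E|g(X_t)|+E|g(X_t^\delta)|<\infty$ is an IV regression if
\begin{equation}\label{eq:g}
E[y_{t+h}-g(X_t)\mid W_t]=0.
\end{equation}
\end{definition}

We call the instrument \emph{complete} if two conditions hold. First, any integrable $k(\e_{1t},\z_{t-1})$ with mean zero given $W_t$ is zero almost surely. Second, the distribution of $(\e_{1t}+\delta,\z_{t-1})$ is absolutely continuous with respect to that of $(\e_{1t},\z_{t-1})$.

\begin{theorem}\label{T:main}
Suppose that \eqref{eq:S1}, \eqref{eq:S2} and Assumptions~\ref{A:valid} and~\ref{A:cf} hold.
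\begin{itemize}
\item[(i)] If $r$ is any shifting weight with $E|r(W_t)y_{t+h}|<\infty$, then
\[
\ARF_h(\delta)=E[r(W_t)\,y_{t+h}].
\]
\item[(ii)] Let $g$ be any IV regression. If the instrument is complete, or if there is an $r$ as in (i) with $E|r(W_t)g(X_t)|<\infty$, then
\[
\ARF_h(\delta)=E[g(x_t+\delta,\z_{t-1})-g(x_t,\z_{t-1})].
\]
\end{itemize}
\end{theorem}

Part (i) restricts the outcome only through integrability, and the weight need not be unique. Part (ii) holds even though $g$ generally differs from the structural function, which is nonseparable. In Example~\ref{ex:rec} with an observed state and $w_t=x_t$, the weight is the Riesz representer of GHKPK and $g$ is their conditional mean.

Existence of a shifting weight is the nonlinear counterpart of instrument relevance. Without controls, the weight $\delta(w_t-Ew_t)/\mathrm{Cov}(w_t,x_t)$ satisfies \eqref{eq:r} for linear $k$, and it yields $\delta$ times the linear LP-IV estimand. If $\e_{1t}$ has a positive density $f$, then \eqref{eq:r} holds for all bounded $k$ whenever
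\begin{equation}\label{eq:latent-r}
E[r(w_t)\mid\e_{1t}]=\alpha(\e_{1t}),\qquad\alpha(e)\equiv f(e-\delta)/f(e)-1.
\end{equation}

\begin{example}[Instruments with a Shifting Weight]\label{ex:r}
Let $\pi\ne0$. In each of the following cases \eqref{eq:latent-r} holds.
\begin{itemize}
\item[(a)] The instrument is one component of the shock, as when surprises are measured only on announcement days. If $\e_{1t}=\pi w_t+u_t$ with $u_t\perp w_t$, and $w_t$ has a positive density $f_w$, take $r(w)=f_w(w-\delta/\pi)/f_w(w)-1$.
\item[(b)] The shock is $N(0,\sigma^2)$ and $w_t=\pi\e_{1t}+u_t$, where $u_t\perp\e_{1t}$ has all exponential moments. Take $1+r(w)$ proportional to $\exp(\delta w/(\pi\sigma^2))$, with mean one.
\item[(c)] The shock is Student-$t$ and $w_t=\pi\e_{1t}+u_t$, where $u_t\perp\e_{1t}$ is Laplace with scale $\sigma_u$. Take $r(w)=\alpha(w/\pi)-(\sigma_u/\pi)^2\alpha''(w/\pi)$.
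\item[(d)] A narrative series records the shock with probability $p(\e_{1t})>0$ and is zero otherwise. Take $r(w)=\mathbf{1}\{w\ne0\}(1+\alpha(w))/p(w)-1$.
\end{itemize}
\end{example}

The researcher does not need to know which case applies, and the instrument may be recorded on any unknown one-to-one scale.

We next show that Theorem~\ref{T:main} is specific to Definition~\ref{D:arf}. Consider all models \eqref{eq:S1}--\eqref{eq:S2} without controls that satisfy Assumptions~\ref{A:valid} and~\ref{A:cf} and have $P\in\mathcal{P}$, a bounded $m_h$, and a shifting weight for every $\delta$. Call a response concept \emph{identified} if it takes the same value in any two such models that generate the same distribution of the observed series.

\begin{theorem}\label{T:only}
A response concept $L$ is identified if and only if there is a finite signed measure $\nu$ such that $L(P)=\nu*P$ for all $P\in\mathcal{P}$. In that case the impulse response equals $\int\ARF_h(\delta)\,\nu(d\delta)$.
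\end{theorem}

The measure $\nu*P$ has no atoms, so the fixed-baseline and generalized responses are not identified. Even their sign can be unknown. Let $w_t$ and $u_t$ be independent standard normal, with $x_t=w_t+u_t$ and $y_t=x_t^3-2x_t$. For any $\sigma_v^2\in[0,1]$ we may assign a normal component of $u_t$ with variance $\sigma_v^2$ to $v_t$, and the rest of $x_t$ to the shock. All these models generate the same data, and $\Psi_0(e)=e^3+(3\sigma_v^2-2)e$. The response $\Psi_0(1)-\Psi_0(0)$ therefore ranges over $[-1,2]$, while $\ARF_0(1)=5$ in every model. Theorem~\ref{T:only} concerns identification over the whole class. Further assumptions, or particular data distributions, may identify more.

The relevance conditions in Theorem~\ref{T:main} are stronger than a nonzero correlation. The next result shows that two natural weakenings fail. Its first part uses a condition under which the data do not reveal the shock.

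\begin{assumption}\label{A:pos}
There are no controls. The variables $\e_{1t}$ and $v_t$ have positive continuous densities $f$ and $q$. Given $(\e_{1t},v_t)=(e,v)$, the outcome has a positive and jointly continuous density $\gamma(y\mid e,v)$ with respect to Lebesgue measure or to counting measure on $\{0,1\}$.
\end{assumption}

\begin{proposition}\label{P:limits}
Consider identification from the distribution of $(w_t,x_t,y_{t+h})$ under \eqref{eq:S1}, \eqref{eq:S2} and Assumptions~\ref{A:valid} and~\ref{A:cf}.
\begin{itemize}
\item[(i)] If Assumption~\ref{A:pos} holds and $w_t$ takes $J$ values, then $\ARF_h(\delta)$ is identified for at most $J-1$ nonzero values of $\delta$.
\item[(ii)] There are two observationally equivalent models, both with a complete instrument and a binary outcome, whose average responses differ for all $\delta$ outside a discrete set.
\end{itemize}
\end{proposition}

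A coarse instrument is enough when the nonlinearity is polynomial. This case, which is related to Hausman, Newey, Ichimura and Powell (1991), requires only two-stage least squares.

\begin{proposition}\label{P:poly}
Let \eqref{eq:S1}, \eqref{eq:S2} and Assumption~\ref{A:valid} hold without controls, and let $\Psi_h$ be a polynomial of degree at most $d$. Let $g$ be the polynomial given by the population two-stage least squares regression of $y_{t+h}$ on $(1,x_t,\ldots,x_t^d)$, with functions of $w_t$ as instruments. If all these variables have finite second moments and the rank condition holds, then $\ARF_h(\delta)=E[g(x_t+\delta)-g(x_t)]$ for all $\delta$.
\end{proposition}

Finally, we allow for nonlinear contemporaneous feedback. Replace \eqref{eq:S1} by the policy rule
\begin{equation}\label{eq:fb}
x_t=\phi(y_t,\z_{t-1})+\e_{1t},\qquad E(\e_{1t})=0.
\end{equation}
Here $y_t$ may be a vector, and the equilibrium values $(x_t,y_t)$ are arbitrary functions of $(\e_{1t},U_{t+h})$. This is the model of GHKPK without its exclusion restriction. Its identification rests on an index restriction of the kind studied by Ichimura (1993).

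\begin{theorem}\label{T:feedback}
Suppose that \eqref{eq:S2} and \eqref{eq:fb} hold with $\phi$ continuous and $(\e_{1t},w_t)\perp U_{t+h}$. Suppose that $(y_t,\z_{t-1})$ has connected support and that $x_t$ has a positive density on $\mathbb{R}$ given $(y_t,\z_{t-1})$. If $w_t$ is not independent of $\e_{1t}$, then $\phi$ is identified on that support. Hence $\e_{1t}$ is identified, and so is $\ARF_h(\delta)$ for every $\delta$.
\end{theorem}

\begin{remark}
Theorem~\ref{T:main} allows omitted variables and needs a rich instrument. Theorem~\ref{T:feedback} allows unknown feedback and a binary instrument, but no omitted variables. Allowing both unknown feedback and omitted variables destroys identification. Let $w_t$, $v_t$ and $\tilde v_t$ be independent standard normal, with $x_t=w_t+v_t$ and $y_t=x_t-w_t^3-\tilde v_t$. Then $x_t=y_t+w_t^3+\tilde v_t$ is a second policy rule, with shock $w_t^3$. The instrument reveals the shock under either rule. Yet the impact response of $x_t$ is $\delta$ under the first and the nonlinear function $E[(w_t^3+\delta)^{1/3}]$ under the second.
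\end{remark}

\section{Estimation and inference}\label{sec:est}

We return to \eqref{eq:S1}--\eqref{eq:S2}. The two parts of Theorem~\ref{T:main} combine into the doubly robust moment function
\begin{equation}\label{eq:psi}
\psi_t(g,r,\theta)=g(X_t^\delta)-g(X_t)-\theta+r(W_t)\big(y_{t+h}-g(X_t)\big).
\end{equation}
We solve \eqref{eq:r} and \eqref{eq:g} by penalized kernel moment matching, as in Zhang, Imaizumi, Sch\"olkopf and Muandet (2023). Let $\G$ and $\R$ be separable reproducing kernel Hilbert spaces with measurable kernels $\kappa_X$ and $\kappa_W$. The functions in $\G$ are defined on a Borel set that contains $X_t$ and $X_t^\delta$ almost surely. Let $\mathbf{K}_X$ and $\mathbf{K}_W$ be the $T\times T$ matrices with entries $\kappa_X(X_t,X_s)$ and $\kappa_W(W_t,W_s)$, and let $\mathbf{y}$ stack the $y_{t+h}$. Fix any constant $c>0$. The estimator is computed as follows.
\begin{enumerate}
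\item Set $\hat g=\sum_t\beta^g_t\kappa_X(\cdot,X_t)$, where $\beta^g=(\mathbf{K}_W\mathbf{K}_X+cT\,I)^{-1}\mathbf{K}_W\mathbf{y}$.
\item Set $\hat r=\sum_t\beta^r_t\kappa_W(\cdot,W_t)$, where $\beta^r=(\mathbf{K}_X\mathbf{K}_W+cT\,I)^{-1}\mathbf{d}$ and $\mathbf{d}$ has entries $d_t=\sum_s[\kappa_X(X_t,X_s^\delta)-\kappa_X(X_t,X_s)]$.
\item Let $\hat\theta_h$ solve $\sum_{t=1}^T\psi_t(\hat g,\hat r,\hat\theta_h)=0$.
\end{enumerate}
All three steps use the full sample. Let $\hat V_h$ be the Bartlett HAC estimator based on $\psi_t(\hat g,\hat r,\hat\theta_h)$, with a deterministic integer bandwidth $m$ such that $m\to\infty$ and $m/T\to0$.

\begin{assumption}\label{A:mix}
$\{(x_t,w_t,\z_{t-1},y_{t+h})\}$ is strictly stationary and strong mixing with geometrically decaying coefficients.
\end{assumption}

\begin{assumption}\label{A:kernel}
\mbox{}
\begin{itemize}
\item[(i)] $E(F_t^{2+\epsilon})<\infty$ for some $\epsilon>0$, where
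\[
F_t=\kappa_X(X_t,X_t)^{1/2}+\kappa_X(X_t^\delta,X_t^\delta)^{1/2}+\kappa_W(W_t,W_t)^{1/2}\big(1+|y_{t+h}|+\kappa_X(X_t,X_t)^{1/2}\big).
\]
\item[(ii)] $\G$ contains the restrictions of all smooth functions with compact support.
\item[(iii)] If $g\in\G$ and $E[g(X_t)r(W_t)]=0$ for all $r\in\R$, then $g=0$.
\end{itemize}
\end{assumption}

Part (iii) is the usual rank condition of nonparametric IV regression. For scalar arguments, one choice of kernel is $\cosh(\varrho u)\cosh(\varrho u')\exp(-|u-u'|)$. Its space contains every locally absolutely continuous function that, together with its derivative, is $O(e^{\varrho'|u|})$ for some $\varrho'<\varrho$. Kinks are thus allowed, and for large $\varrho$ so is the unbounded weight in Example~\ref{ex:r}(b). In particular, Gaussian shocks are covered, whereas the bounded Riesz representer of GHKPK excludes them. For heavy-tailed data, $\cosh$ can be replaced by a polynomial weight.

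\begin{theorem}\label{T:clt}
Suppose that \eqref{eq:S1}, \eqref{eq:S2} and Assumptions~\ref{A:valid}, \ref{A:cf}, \ref{A:mix} and~\ref{A:kernel} hold.
\begin{itemize}
\item[(i)] If $\R$ contains a shifting weight, then $\hat\theta_h\to_p\theta_{0,h}$. The same is true if instead $\G$ contains an IV regression and the instrument is complete.
\item[(ii)] Suppose that $\R$ contains a shifting weight and that $\G$ contains an IV regression $g_0$. Let $r_0$ be the shifting weight of smallest norm in $\R$. Then
\[
\sqrt{T}(\hat\theta_h-\theta_{0,h})=\frac1{\sqrt T}\sum_{t=1}^T\psi_t(g_0,r_0,\theta_{0,h})+o_p(1)\to_dN(0,V_h),
\]
where $V_h$ is the long-run variance of the summand, and $\hat V_h\to_pV_h$.
\end{itemize}
\end{theorem}

The theorem does not limit how ill-posed the two equations are, and $\hat g$ and $\hat r$ may converge arbitrarily slowly. The penalty is of order $1/T$. This is small enough that $\hat r$ solves the sample version of \eqref{eq:r} up to $o_p(T^{-1/2})$, and large enough that both estimates remain consistent. The result holds for each fixed data generating process and is not uniform over weak instruments.

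An IV regression exists if $v_t$ is a function of the controls, if the outcome is a function of $X_t$ plus an error with mean zero given $W_t$, or in the polynomial case of Proposition~\ref{P:poly}. It need not exist in general. Since identification requires only a shifting weight, one might hope to dispense with the IV regression for inference too. The next theorem shows that this is impossible, even with i.i.d.\ data. Severini and Tripathi (2012) obtained an analogous necessary condition on the weight in the separable IV model, where the regression exists by assumption.

Under Assumption~\ref{A:pos}, a model consists of the distributions of $(\e_{1t},w_t)$, of $v_t$, and of $y_{t+h}$ given $(\e_{1t},v_t)$. A \emph{path} multiplies these by $1+\tau\ell_1(e,w)$, $1+\tau\ell_2(v)$ and $1+\tau\ell_3(e,v,y)$. The $\ell_j$ are bounded, $\ell_1$ and $\ell_2$ have mean zero, and $\ell_3$ has mean zero given $(e,v)$. Let $\theta(\tau)$ be the average response along the path. An estimator $\tilde\theta$ is \emph{regular} if, under the model with parameter $\tau/\sqrt T$, $\sqrt T(\tilde\theta-\theta(\tau/\sqrt T))$ has a limit distribution that depends on neither $\tau$ nor the path.

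\begin{theorem}\label{T:nec}
Let $(w_t,x_t,y_{t+h})$ be i.i.d., and let \eqref{eq:S1}, \eqref{eq:S2} and Assumptions~\ref{A:valid} and~\ref{A:pos} hold with $\delta\neq0$. Suppose that $w_t$ given $\e_{1t}=e$ has a positive density $p(w\mid e)$, and that $\int p(w\mid e')^2/p(w\mid e)\,dw<\infty$ for all $e$ and $e'$.
\begin{itemize}
\item[(i)] If a regular estimator exists, then there are functions $r$ and $g$ such that
\begin{equation}\label{eq:latent}
E[r(w_t)\mid\e_{1t}=e]=\alpha(e),\qquad E[g(x_t)\mid\e_{1t}=e]=\Psi_h(e)
\end{equation}
for almost all $e$, with both integrals converging absolutely.
\item[(ii)] Conversely, let \eqref{eq:latent} hold, and let $g(x_t)$, $g(x_t+\delta)$, $r(w_t)y_{t+h}$ and $r(w_t)g(x_t)$ be square integrable. Then the semiparametric variance bound is at most $E[\psi_t(g,r,\theta_{0,h})^2]$. Equality holds if, for each of the families $\{p(\cdot\mid e)\}$ and $\{q(\cdot-e)\}$, only the zero function integrates to zero for almost all $e$.
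\end{itemize}
\end{theorem}

When they are integrable, the functions in \eqref{eq:latent} are a shifting weight and an IV regression. Hence the existence conditions in Theorem~\ref{T:clt}(ii) are necessary, apart from the integrability and smoothness needed for membership in $\G$ and $\R$. For example, let $v_t$ be normal and $\Psi_h(e)=\max(e,0)$. The second equation in \eqref{eq:latent} has no solution because its left side is analytic in $e$. A shifting weight in $\R$ still makes $\hat\theta_h$ consistent, but no estimator is regular.

\section{Conditional impulse response functions}\label{sec:cond}

Let $\Omega_t$ be an observed function of $U_{t+h}$, such as a lagged recession indicator or a lagged debt ratio. Following GHKPK, the conditional average response is
\[
\mathrm{CAR}_h(\delta,\omega)=E[y_{t+h}(\e_{1t}+\delta)-y_{t+h}(\e_{1t})\mid\Omega_t=\omega].
\]

\begin{proposition}\label{P:car}
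Under the conditions of Theorem~\ref{T:main}(i), for almost all $\omega$,
\[
\mathrm{CAR}_h(\delta,\omega)=E[r(W_t)\,y_{t+h}\mid\Omega_t=\omega].
\]
\end{proposition}

The same weight serves for every state variable. The state may be continuous, may depend on past outcomes, and need not be among the controls. For bounded $k$, Theorem~\ref{T:clt} applied to the outcome $k(\Omega_t)y_{t+h}$ gives an estimator of $E[k(\Omega_t)\mathrm{CAR}_h(\delta,\Omega_t)]$. Likewise, the outcomes $\mathbf{1}\{y_{t+h}\le y\}$ identify the effect of the shock on the whole distribution of $y_{t+h}$.

\section{Concluding remarks}\label{sec:concl}

External instruments retain their main advantages in nonlinear models if the target is the average response. Given a unit impact effect and a sufficiently rich instrument, that response is identified without timing restrictions, invertibility or a model of the measurement error. Apart from linear combinations of average responses, no other response concept has this property. The average response can be estimated at rate $\sqrt T$ under two existence conditions, neither of which can be dropped.

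Three questions remain open. We have not studied the finite-sample performance of the estimator, which will depend on the kernels and on $c$. Our inference is not robust to weak instruments. Finally, for the model with nonlinear feedback we have established identification but have not developed an estimator.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023), ``Source condition double robust inference on functionals of inverse problems,'' arXiv:2307.13793.
\item Chernozhukov, V., I. Fern\'andez-Val, W. K. Newey and V. Quintas-Martinez (2026), ``Local average causal effects with continuous treatment and instrument,'' arXiv:2612.25527.
\item Debortoli, D., M. Forni, L. Gambetti and L. Sala (2023), ``Asymmetric monetary policy tradeoffs,'' Economics Working Paper 1742, Universitat Pompeu Fabra.
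\item Dehling, H. and W. Philipp (1982), ``Almost sure invariance principles for weakly dependent vector-valued random variables,'' \emph{Annals of Probability} 10, 689--701.
\item de Jong, R. M. and J. Davidson (2000), ``Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices,'' \emph{Econometrica} 68, 407--423.
\item Duffy, J. A. and S. Mavroeidis (2026), ``Identification in (endogenously) nonlinear SVARs is easier than you think,'' arXiv:2604.07718.
\item Gon\c{c}alves, S., A. M. Herrera, L. Kilian, E. Pesavento and I. Kelanemer Holban (2026), ``Semiparametric local projections,'' arXiv:2606.13519.
\item Hausman, J. A., W. K. Newey, H. Ichimura and J. L. Powell (1991), ``Identification and estimation of polynomial errors-in-variables models,'' \emph{Journal of Econometrics} 50, 273--295.
\item Hu, Y. and S. M. Schennach (2008), ``Instrumental variable treatment of nonclassical measurement error models,'' \emph{Econometrica} 76, 195--216.
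\item Ibragimov, I. A. (1962), ``Some limit theorems for stationary processes,'' \emph{Theory of Probability and Its Applications} 7, 349--382.
\item Ichimura, H. (1993), ``Semiparametric least squares (SLS) and weighted SLS estimation of single-index models,'' \emph{Journal of Econometrics} 58, 71--120.
\item Koles\'ar, M. and M. Plagborg-M\o ller (2025), ``Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly,'' arXiv:2411.10415.
\item Koop, G., M. H. Pesaran and S. M. Potter (1996), ``Impulse response analysis in nonlinear multivariate models,'' \emph{Journal of Econometrics} 74, 119--147.
\item Miao, W., Z. Geng and E. J. Tchetgen Tchetgen (2018), ``Identifying causal effects with proxy variables of an unmeasured confounder,'' \emph{Biometrika} 105, 987--993.
\item Newey, W. K. and J. L. Powell (2003), ``Instrumental variable estimation of nonparametric models,'' \emph{Econometrica} 71, 1565--1578.
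\item Olivas-Martinez, A., et al.\ (2025), ``Proximal causal inference for modified treatment policies,'' arXiv:2512.12038.
\item Rambachan, A. and N. Shephard (2021), ``When do common time series estimands have nonparametric causal meaning?'' manuscript, Harvard University.
\item Schennach, S., H. White and K. Chalak (2012), ``Local indirect least squares and average marginal effects in nonseparable structural systems,'' \emph{Journal of Econometrics} 166, 282--302.
\item Severini, T. A. and G. Tripathi (2012), ``Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors,'' \emph{Journal of Econometrics} 170, 491--498.
\item Stock, J. H. and M. W. Watson (2018), ``Identification and estimation of dynamic causal effects in macroeconomics using external instruments,'' \emph{Economic Journal} 128, 917--948.
\item van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.
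\item Virolainen, S. (2026), ``A fully nonlinear structural vector autoregressive model identified via independent innovation analysis,'' arXiv:2608.03486.
\item Wendel, J. G. (1952), ``Left centralizers and isomorphisms of group algebras,'' \emph{Pacific Journal of Mathematics} 2, 251--261.
\item Yu, S., Y. Chen, J.-H. Du and G. Li (2026), ``Semiparametric inference for dynamic causal effects from observational time series,'' arXiv:2609.27531.
\item Zhang, R., M. Imaizumi, B. Sch\"olkopf and K. Muandet (2023), ``Instrumental variable regression via kernel maximum moment loss,'' \emph{Journal of Causal Inference} 11.
\end{list}}

\section*{Appendix}
\appendix

\section{Proofs of results in Sections~\ref{sec:ident} and~\ref{sec:cond}}\label{app:ident}

We drop the time and horizon subscripts. In this appendix a hat denotes a Fourier transform. Any conditional distribution of $y$ given $(\e,v)$ can be written in the form \eqref{eq:S2} by letting $U$ consist of $v$ and an independent uniform variable.

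\begin{proof}[Proof of Theorem~\ref{T:main}]
(i) Let $P_z$ and $Q_z$ be the distributions of $\e$ and $v$ given $\z=z$, and let $\bar r(\e,\z)=E[r(W)\mid\e,\z]$. By Assumption~\ref{A:valid}, $E[r(W)\mid\e,U]=\bar r(\e,\z)$ and $\e\perp v\mid\z$. Apply \eqref{eq:r} to the real and imaginary parts of $e^{isx}k(z)$, for all bounded $k$ and rational $s$. For almost every $z$ this gives
\[
\hat Q_z(s)\int e^{ise}\big(1+\bar r(e,z)\big)P_z(de)=\hat Q_z(s)\,e^{is\delta}\hat P_z(s)
\]
for all rational $s$, and hence for all real $s$ by continuity. By Assumption~\ref{A:cf} we can cancel $\hat Q_z(s)$ on a dense set, and the resulting identity extends to all $s$ by continuity. A finite signed measure is determined by its Fourier transform. Therefore $(1+\bar r(e,z))P_z(de)$ is the distribution of $\e+\delta$ given $\z=z$. Since $\e\perp U\mid\z$, Fubini's theorem gives
\begin{equation}\label{eq:key}
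E\big[(1+r(W))\,G(\e,U)\big]=E\big[(1+\bar r(\e,\z))\,G(\e,U)\big]=E\big[G(\e+\delta,U)\big]
\end{equation}
for every $G$ with $E[(1+|r(W)|)\,|G(\e,U)|]<\infty$. Taking $G=m_h$ proves (i).

(ii) Suppose first that $r$ exists. By truncation and dominated convergence, \eqref{eq:r} holds for $k=g$. By \eqref{eq:g} and part (i),
\[
E[g(X^\delta)-g(X)]=E[r(W)g(X)]=E[r(W)y]=\ARF_h(\delta).
\]
Suppose instead that the instrument is complete. Define $D(e,z)=E[m_h(e,U)-g(e+v,z)\mid\z=z]$. By Assumption~\ref{A:valid}, $E[y-g(X)\mid\e,W]=D(\e,\z)$, so \eqref{eq:g} gives $E[D(\e,\z)\mid W]=0$. Completeness implies $D(\e,\z)=0$ almost surely, and absolute continuity then implies $D(\e+\delta,\z)=0$ almost surely. Taking expectations yields $E[y(\e)]=E[g(X)]$ and $E[y(\e+\delta)]=E[g(X^\delta)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:only}]
If $L(P)=\nu*P$, then $\nu$ has mass zero and $\int\Psi\,dL(P)=\int\ARF_h(\delta)\,\nu(d\delta)$ by Fubini's theorem. This is identified by Theorem~\ref{T:main}(i).

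Conversely, suppose that $L$ is identified. Take $P,Q\in\mathcal{P}$ and a bounded measurable $k$, and note that $P*Q\in\mathcal{P}$. Let $w\sim P$ and $u\sim Q$ be independent and i.i.d.\ over time, and set $x=w+u$ and $y=k(x)$. These data are generated by the model with $\e=x$, $v=0$ and $y(e)=k(e)$. They are also generated by the model with $\e=w$, $v=u$ and $y(e)=k(e+u)$. Both models satisfy Assumptions~\ref{A:valid} and~\ref{A:cf}, and the weight in Example~\ref{ex:r}(a) with $\pi=1$ is a shifting weight for every $\delta$. The two responses are $\int k\,dL(P*Q)$ and $\int k\,d(L(P)*Q)$. Since they agree for all $k$, we have $L(P*Q)=L(P)*Q$. Exchanging $P$ and $Q$ gives
\begin{equation}\label{eq:comm}
L(P)*Q=L(Q)*P\quad\text{for all }P,Q\in\mathcal{P}.
\end{equation}

The last step is the approximate identity argument of Wendel (1952). Let $Q_n=N(0,1/n)$. The measures $L(Q_n)$ are bounded in total variation. A subsequence therefore converges to a finite signed measure $\nu$ when integrated against continuous functions that vanish at infinity. Fix such a function $k$. By uniform continuity, $\int k\,d(L(P)*Q_n)\to\int k\,dL(P)$. The function $u\mapsto\int k(u+e)P(de)$ is also continuous and vanishes at infinity, so $\int k\,d(L(Q_n)*P)\to\int k\,d(\nu*P)$ along the subsequence. By \eqref{eq:comm}, $L(P)=\nu*P$, and $\nu$ does not depend on $P$.
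\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:limits}]
Let $\chi(e)=\frac32\max(1-|e|,0)^2$. This is a density, and $\hat\chi(s)=6(s-\sin s)/s^3$ is positive and of exact order $s^{-2}$ at infinity.

(i) Let $f_1,\ldots,f_J$ be the densities of $\e$ given the values of $w$. Their span contains $f$. Distinct translates of $f$ are linearly independent because $\hat f\ne0$ near zero. Hence $f(\cdot-\delta)$ lies in the span for at most $J-1$ nonzero $\delta$.

For any other nonzero $\delta$, there is a bounded $k$ with compact support such that $\int kf_j=0$ for all $j$ and $\int k(e)f(e-\delta)\,de=1$. Choose a bounded $\varphi$ with compact support such that $\varphi(y)$ integrates to zero and $y\varphi(y)$ integrates to one. Replace $\gamma$ by
\[
\gamma(y\mid e,v)+\tau\,k(e)\chi(e+v)\varphi(y)/q(v).
\]
This is a density for small $\tau$ because $\gamma q$ is bounded away from zero on compact sets. The density of $(x,y)$ given the $j$th value of $w$ changes by $\tau\chi(x)\varphi(y)\int kf_j=0$. However, $\Psi$ changes by $\tau k$, so $\ARF_h(\delta)$ changes by $\tau$.

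(ii) \emph{Step 1: two distributions for $v$.} Let $n_j=2^{2^j}$ for $j\ge1$. For $i=1,2$, let $q_i$ have characteristic function
\[
\hat q_i(s)=\exp\Big(-s^2/2-\sum_{j\equiv i\ (\mathrm{mod}\ 2)}n_j\big(1-\cos(s/n_j)\big)\Big).
\]
This is the distribution of a standard normal plus a convergent sum of independent symmetric compound Poisson variables. The density $q_i$ is a positive, even Schwartz function, and $\hat q_i$ is entire. For $s\in[n_j,n_j+1]$, the term with index $j$ is at least $n_j(1-\cos1)$. The terms with all other indices sum to at most
\[
2\sum_{l<j}n_l+(n_j+1)^2\sum_{l>j}\frac1{2n_l}=O(n_j^{1/2}).
\]
Each of the positive functions $\hat\chi\hat q_1/\hat q_2$ and $\hat\chi\hat q_2/\hat q_1$ thus grows exponentially along a sequence of unit intervals. Neither is a tempered distribution.

\emph{Step 2: the instrument.} Let $D=\chi*q_2-\chi*q_1$. It is nonzero and integrates to zero, so it takes both signs. Hence there is a density $\rho_0$ with $\int D\rho_0=0$ that is bounded above and below by positive multiples of $(1+e^2)^{-2}$. Since $L^1(\rho_0)$ is separable, the set
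\[
\Big\{k:\ |k|\le1,\ \int k\rho_0=\int kD\rho_0=0\Big\}
\]
has a weak-$*$ dense sequence $k_1,k_2,\ldots$. Define the densities $\rho_j=(1+k_j)\rho_0$. By the Hahn--Banach theorem, a function in $L^1(\rho_0)$ that integrates to zero against every $k_j\rho_0$ lies in the span of $1$ and $D$. A function that integrates to zero against every $\rho_j$, $j\ge0$, is therefore a multiple of $D$. Let $\Pr(w=j)=2^{-j-1}$ for $j\ge0$, and let $\bar\rho=\sum_j2^{-j-1}\rho_j\ge\rho_0/2$.

\emph{Step 3: the models.} In the first model, $\e$ has density $\rho_j*q_2$ given $w=j$, $v$ has density $q_1$, and
\[
\Pr(y=1\mid\e,v)=\tfrac12+\tau\chi(\e)\chi(\e+v)/q_1(v)
\]
for a small $\tau>0$. The second model exchanges $q_1$ and $q_2$ and uses the same $\tau$. In the first model, the density of $x$ given $w=j$ is $\rho_j*q_1*q_2$, and its part on $\{y=1\}$ is
\[
\tfrac12(\rho_j*q_1*q_2)(x)+\tau\chi(x)\int(\chi*q_2)\rho_j.
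\]
Since $\int D\rho_j=0$, the second model gives the same expressions. Both models have $\Psi=\frac12+\tau\chi$, so their average responses differ by $\tau\int D(e+\delta)\bar\rho(e)\,de$. This function of $\delta$ is real analytic because $D$ has a Gaussian convolution factor. It is not identically zero, because $\hat D$ is entire and nonzero and the transform of $\bar\rho$ is nonzero near the origin. Its zeros are therefore discrete.

\emph{Step 4: completeness.} Consider the first model; the second is symmetric. The density $\bar\rho*q_2$ of $\e$ is bounded below by a positive multiple of $(1+e^2)^{-2}$, which gives the absolute continuity condition. Let $k(\e)$ be integrable with $E[k(\e)\mid w]=0$. Then $k$ is a tempered distribution. Moreover, $k*q_2$ lies in $L^1(\rho_0)$ and integrates to zero against every $\rho_j$. By Step 2, $k*q_2=CD$ for a constant $C$. Taking transforms and dividing by the smooth positive function $\hat q_2$ gives $\hat k=C\hat\chi-C\hat\chi\hat q_1/\hat q_2$ as distributions. Since $\hat k$ is tempered, Step 1 forces $C=0$, and so $k=0$.
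\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:poly}]
Since $\e\perp v$, both have as many finite moments as $x$. The map $g\mapsto E[g(\cdot+v)]$ preserves the leading term of a polynomial, so it is a bijection on polynomials of degree at most $d$. Choose such a polynomial $g_0$ with $E[g_0(e+v)]=\Psi(e)$ for all $e$. Then $E[y-g_0(x)\mid\e,w]=0$, and the rank condition gives $g=g_0$. Finally, $E[g_0(x+\delta)-g_0(x)]=E[\Psi(\e+\delta)-\Psi(\e)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:feedback}]
Let $\mathbf{s}=(y_t,\z_{t-1})$. The shock has a positive density because it has one given $\mathbf{s}$. Since $w$ is not independent of $\e$, there is a set $B$ such that $H(e)=\Pr(w\in B\mid\e=e)$ is not almost everywhere constant. We have $\Pr(w\in B\mid\e,U)=H(\e)$. As $(x,\mathbf{s})$ is a function of $(\e,U)$ and $\e=x-\phi(\mathbf{s})$, iterated expectations give
\[
\Pr(w\in B\mid x,\mathbf{s})=H\big(x-\phi(\mathbf{s})\big).
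\]

Let $(\tilde\phi,\tilde H)$ come from an observationally equivalent model, and put $\Delta=\tilde\phi-\phi$. By the positive density condition, for every $\mathbf{s}$ in a set $\mathcal{S}$ of probability one, $\tilde H(e)=H(e+\Delta(\mathbf{s}))$ for almost all $e$. Fix $\mathbf{s}_0\in\mathcal{S}$. For $\mathbf{s}\in\mathcal{S}$, the number $\Delta(\mathbf{s})-\Delta(\mathbf{s}_0)$ then belongs to the group $\Gamma=\{u:H(\cdot+u)=H\text{ almost everywhere}\}$.

This group is closed because translation is continuous in $L^1_{\mathrm{loc}}$. It is not $\mathbb{R}$ because $H$ is not constant. It is therefore discrete. The set $\mathcal{S}$ is dense in the support of $\mathbf{s}$, so the continuous function $\Delta-\Delta(\mathbf{s}_0)$ maps this connected support into $\Gamma$. Hence $\Delta$ is constant, and it is zero because both shocks have mean zero. Thus $\e=x-\phi(\mathbf{s})$ is identified. So is $\Psi(e)=E(y_{t+h}\mid\e=e)$ for almost all $e$, and with it $\ARF_h(\delta)=E[\Psi(\e+\delta)-\Psi(\e)]$.
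\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:car}]
Apply \eqref{eq:key} to $G(e,U)=\mathbf{1}\{\Omega\in B\}\,m_h(e,U)$ for every measurable set $B$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:est}}\label{app:est}

We use three known facts. Let $u_t$ be a centered, stationary, geometrically strong mixing sequence in a separable Hilbert space, with $E\|u_t\|^{2+\epsilon}<\infty$. First, summing the covariance inequality of Dehling and Philipp (1982, Lemma 2.2) over lags gives
\begin{equation}\label{eq:mom}
E\Big\|\sum_{t=1}^nu_t\Big\|^2\le Cn\,\big(E\|u_t\|^{2+\epsilon}\big)^{2/(2+\epsilon)},
\end{equation}
where $C$ depends only on $\epsilon$ and the mixing coefficients. Second, if $u_t$ is scalar, then $T^{-1/2}\sum_tu_t$ is asymptotically normal with variance equal to the long-run variance (Ibragimov (1962)). Third, the Bartlett estimator based on a scalar $u_t$ is consistent for that variance when $m\to\infty$ and $m/T\to0$ (de Jong and Davidson (2000, Theorem 2.1)). We call $T^{-1/2}\sum_tu_t$ a \emph{normalized sum}.

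Define
\[
a_t=\kappa_X(\cdot,X_t^\delta)-\kappa_X(\cdot,X_t)\in\G,\qquad b_t=y_{t+h}\,\kappa_W(\cdot,W_t)\in\R,
\]
and the rank-one operator $A_t:\G\to\R$ by $A_tg=g(X_t)\kappa_W(\cdot,W_t)$. With the Hilbert--Schmidt norm on operators, $\Xi_t=(a_t,b_t,A_t)$ has $2+\epsilon$ moments by Assumption~\ref{A:kernel}(i). Let $(a,b,A)$ be its mean and $(\hat a,\hat b,\hat A)$ its sample mean. Assumption~\ref{A:kernel}(iii) says that $A$ is injective. With $\lambda=c/T$, substitution shows that
\[
\hat g=(\hat A^*\hat A+\lambda)^{-1}\hat A^*\hat b,\qquad
\hat r=(\hat A\hat A^*+\lambda)^{-1}\hat A\hat a,\qquad
\hat\theta_h=\langle\hat a,\hat g\rangle+\langle\hat r,\hat b-\hat A\hat g\rangle.
\]
Let $S=\lambda(\hat A^*\hat A+\lambda)^{-1}$, $\tilde S=\lambda(\hat A\hat A^*+\lambda)^{-1}$ and $M=\lambda^{1/2}(\hat A^*\hat A+\lambda)^{-1}\hat A^*$. By the spectral theorem these operators have norm at most one, and
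\begin{equation}\label{eq:ops}
S\hat A^*=\lambda^{1/2}M,\qquad\tilde S\hat A=\lambda^{1/2}M^*,\qquad MM^*\le S,\qquad M^*M\le\tilde S.
\end{equation}

\begin{lemma}\label{L:ops}
Let Assumptions~\ref{A:mix} and~\ref{A:kernel} hold. Each of $S$, $M$ and $M^*$, applied to a fixed vector or to a normalized sum, gives a vector with norm $o_p(1)$. In addition, $\|\tilde Sr\|=o_p(1)$ for every $r$ in the closure of the range of $A$.
\end{lemma}

\begin{proof}
We first reduce normalized sums to fixed vectors. Let $N_T$ be random operators of norm at most one with $\|N_Tu\|=o_p(1)$ for each fixed $u$. Let $\xi_T$ be a normalized sum, and let $\Pi_n$ project on the first $n$ vectors of an orthonormal basis. For fixed $n$, $\|N_T\Pi_n\xi_T\|=o_p(1)$ because the coordinates of $\xi_T$ are $O_p(1)$. By \eqref{eq:mom} and dominated convergence, $\sup_TE\|(I-\Pi_n)\xi_T\|^2\to0$ as $n\to\infty$. Hence $\|N_T\xi_T\|=o_p(1)$.

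For $r\in\R$, \eqref{eq:mom} and \eqref{eq:ops} give $\|SA^*r\|\le(\lambda^{1/2}+\|\hat A-A\|)\|r\|=o_p(1)$. The range of $A^*$ is dense because $A$ is injective, so the claim holds for $S$. The same argument proves the claim for $\tilde S$. The claim for $M^*$ follows from $\|M^*g\|^2\le\langle g,Sg\rangle$.

For $M$, decompose $\R$ into the closure of the range of $A$ and the null space of $A^*$. On the first subspace, $\|Mr\|^2\le\langle r,\tilde Sr\rangle=o_p(1)$. On the second, $Mr=c^{-1/2}S\sqrt T(\hat A-A)^*r$, which is $S$ applied to a normalized sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:clt}]
\emph{Step 1: the weight.} Suppose that $\R$ contains a shifting weight $r_1$. By truncation, \eqref{eq:r} extends to all $k\in\G$, so $A^*r_1=a$. Let $r_0$ be the projection of $r_1$ on the closure of the range of $A$. It is the solution of $A^*r=a$ with smallest norm. By Assumption~\ref{A:kernel}(i)--(ii), $r_0(W_t)$ is integrable and satisfies \eqref{eq:r} for all smooth $k$ with compact support. These functions determine finite signed measures, so $r_0$ is a shifting weight. Theorem~\ref{T:main}(i) then gives $\langle r_0,b\rangle=\theta_{0,h}$.

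The vector $\zeta_T=\sqrt T(\hat a-\hat A^*r_0)$ is a normalized sum. By \eqref{eq:ops} and Lemma~\ref{L:ops},
\begin{align}
\hat r-r_0&=c^{-1/2}M^*\zeta_T-\tilde Sr_0=o_p(1),\label{eq:r1}\\
\hat a-\hat A^*\hat r&=S\hat a=T^{-1/2}\big(c^{1/2}Mr_0+S\zeta_T\big)=o_p(T^{-1/2}).\label{eq:r2}
\end{align}

\emph{Step 2: the regression.} Suppose that $\G$ contains an IV regression $g_0$. Then $Ag_0=b$, so $\xi_T=\sqrt T(\hat b-\hat Ag_0)$ is a normalized sum. In the same way,
\begin{align}
\hat g-g_0&=c^{-1/2}M\xi_T-Sg_0=o_p(1),\label{eq:g1}\\
\hat b-\hat A\hat g&=\tilde S\hat b=T^{-1/2}\big(c^{1/2}M^*g_0+\tilde S\xi_T\big)=O_p(T^{-1/2}).\label{eq:g2}
\end{align}

\emph{Step 3: consistency.} Under the condition of Step 1, write $\hat\theta_h=\langle\hat r,\hat b\rangle+\langle\hat a-\hat A^*\hat r,\hat g\rangle$. The first term converges to $\theta_{0,h}$ by \eqref{eq:r1}. The second is $o_p(1)$ by \eqref{eq:r2}, since $\|\hat g\|=\lambda^{-1/2}\|M\hat b\|=O_p(\sqrt T)$.

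Under the condition of Step 2, note that $\|\hat r\|=\lambda^{-1/2}\|M^*\hat a\|=o_p(\sqrt T)$ by Lemma~\ref{L:ops}. Then \eqref{eq:g1} and \eqref{eq:g2} give $\hat\theta_h\to_p\langle a,g_0\rangle$. For a complete instrument this limit is $\theta_{0,h}$ by Theorem~\ref{T:main}(ii). This proves (i).

\emph{Step 4: asymptotic normality.} Under both conditions,
\[
\hat\theta_h=\big[\langle\hat a,g_0\rangle+\langle r_0,\hat b-\hat Ag_0\rangle\big]+T^{-1/2}\langle\hat r-r_0,\xi_T\rangle+\langle\hat a-\hat A^*\hat r,\hat g-g_0\rangle.
\]
The last two terms are $o_p(T^{-1/2})$ by \eqref{eq:r1}--\eqref{eq:g1}. The bracket equals $\theta_{0,h}+T^{-1}\sum_t\psi_t$, where $\psi_t=\psi_t(g_0,r_0,\theta_{0,h})$. This variable has $2+\epsilon$ moments. It has mean zero because $\langle a,g_0\rangle=\langle r_0,Ag_0\rangle=\langle r_0,b\rangle=\theta_{0,h}$. The central limit theorem now applies.

\emph{Step 5: variance estimation.} Let $B_j=\{j,\ldots,j+m-1\}\cap\{1,\ldots,T\}$ for $j=2-m,\ldots,T$. The Bartlett estimator based on a scalar sequence $u$ is $|u|_m^2$, where
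\[
|u|_m^2=\frac1{mT}\sum_j\Big(\sum_{t\in B_j}u_t\Big)^2,
\]
and $|\cdot|_m$ is a seminorm. Put $\eta_0=(g_0,r_0,-r_0\otimes g_0)$ and $\hat\eta=(\hat g,\hat r,-\hat r\otimes\hat g)$. Then $\|\hat\eta-\eta_0\|=o_p(1)$ by \eqref{eq:r1} and \eqref{eq:g1}. With $\hat\psi_t=\psi_t(\hat g,\hat r,\hat\theta_h)$ and $\bar\Xi$ the sample mean of $\Xi_t$,
\[
\hat\psi_t-\psi_t=\langle\hat\eta-\eta_0,\Xi_t-E\Xi_t\rangle-\langle\hat\eta,\bar\Xi-E\Xi_t\rangle.
\]
The squared seminorm of the first term is at most
\[
\|\hat\eta-\eta_0\|^2\,\frac1{mT}\sum_j\Big\|\sum_{t\in B_j}(\Xi_t-E\Xi_t)\Big\|^2,
\]
which is $o_p(1)$ by \eqref{eq:mom}. The second term is constant in $t$ and $O_p(T^{-1/2})$, so its squared seminorm is $O_p(m/T)$. Hence $|\hat\psi|_m-|\psi|_m=o_p(1)$. Since $|\psi|_m^2\to_pV_h$, we obtain $\hat V_h\to_pV_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:nec}]
Along a path, $\theta(\tau)$ is a polynomial in $\tau$, and direct differentiation gives
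\begin{equation}\label{eq:deriv}
\theta'(0)=E\big[(\Psi(\e+\delta)-\Psi(\e))\,\ell_1\big]+E\big[\alpha(\e)\,y\,(\ell_2+\ell_3)\big].
\end{equation}
Call a mean-zero, square integrable $\varphi(w,x,y)$ an influence function if $\theta'(0)=E[\varphi\,(\ell_1+\ell_2+\ell_3)]$ for every path. The variance bound is the smallest variance of an influence function.

(i) We first show that a regular estimator implies the existence of an influence function. The likelihood ratio of the observables is $1+\tau\bar\ell+O(\tau^2)$ uniformly, where $\bar\ell=E(\ell_1+\ell_2+\ell_3\mid w,x,y)$. If $E\bar\ell^2>0$, the convolution theorem (van der Vaart (1998, Theorem 8.8)) says that the limit distribution of a regular estimator is the convolution of $N(0,\theta'(0)^2/E\bar\ell^2)$ with another distribution. The characteristic function of this limit does not depend on the path and is nonzero near the origin. Hence $\theta'(0)^2\le C\,E\bar\ell^2$ for a constant $C$ common to all paths. If $E\bar\ell^2=0$, the total variation distance between the samples at $\tau/\sqrt T$ and at zero vanishes, and regularity forces $\theta'(0)=0$. Thus $\theta'(0)$ is a bounded linear functional of $\bar\ell$, and the Riesz representation theorem provides an influence function $\varphi$.

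Let $\varphi_e(x,y)=\int\varphi(w,x,y)p(w\mid e)\,dw$, so that $E(\varphi\mid\e,v,y)=\varphi_\e(x,y)$. Varying $\ell_3$ in \eqref{eq:deriv} shows that $\varphi_\e(x,y)-\alpha(\e)y$ is a function of $(\e,v)$ alone. Varying $\ell_1$ determines $E(\varphi\mid\e,w)$. Since all densities are positive, there is a function $k$ such that
\begin{align}
\varphi_e(x,y)&=\alpha(e)\,y+k(e,x)&&\text{for almost all }(e,x,y),\label{eq:n1}\\
E(\varphi\mid\e=e,w)&=\Psi(e+\delta)-\Psi(e)-\theta_{0,h}&&\text{for almost all }(e,w).\label{eq:n2}
\end{align}
By Fubini's theorem there are $x$ and $y\ne y'$ such that \eqref{eq:n1} holds at $(x,y)$ and at $(x,y')$ for almost all $e$. Then $r(w)=[\varphi(w,x,y)-\varphi(w,x,y')]/(y-y')$ solves the first equation in \eqref{eq:latent}.

For the second equation, fix $e'$ such that \eqref{eq:n1} holds at $e'$ for almost all $(x,y)$. Integrate \eqref{eq:n2} over $w$ with respect to $p(w\mid e')$. The order of integration can be exchanged for almost all $e$, because the Cauchy--Schwarz inequality bounds the absolute integral by
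\[
E(\varphi^2\mid\e=e)^{1/2}\Big(\int\frac{p(w\mid e')^2}{p(w\mid e)}\,dw\Big)^{1/2}<\infty.
\]
The left side becomes $E[\varphi_{e'}(x,y)\mid\e=e]$. By \eqref{eq:n1}, for almost all $e$,
\[
\alpha(e')\Psi(e)+\int k(e',e+v)\,q(v)\,dv=\Psi(e+\delta)-\Psi(e)-\theta_{0,h}.
\]
The right side does not depend on $e'$. The function $\alpha$ is not almost everywhere constant, since it has mean zero and a density cannot be periodic. Choose two admissible values $e'$ and $e''$ with $\alpha(e')\ne\alpha(e'')$ and subtract the two equations. It follows that
\[
g(x)=\frac{k(e'',x)-k(e',x)}{\alpha(e')-\alpha(e'')}
\]
solves the second equation in \eqref{eq:latent}.

(ii) Let $\psi=\psi_t(g,r,\theta_{0,h})$. By \eqref{eq:latent}, $E(\psi\mid\e,w)=\Psi(\e+\delta)-\Psi(\e)-\theta_{0,h}$ and
\[
E(\psi\mid\e,v,y)=\alpha(\e)\,y+\big[g(x+\delta)-(1+\alpha(\e))g(x)\big]-\theta_{0,h}.
\]
The bracket is a function of $(\e,v)$ with mean zero given $v$, so it is orthogonal to $\ell_2$ and $\ell_3$. Comparison with \eqref{eq:deriv} shows that $\psi$ is an influence function, which gives the upper bound.

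The difference $\Delta$ of two influence functions satisfies \eqref{eq:n1} with $\alpha$ replaced by zero, and \eqref{eq:n2} with a zero right side. The first equation and the condition on $\{p(\cdot\mid e)\}$ imply that $\Delta$ does not depend on $y$. The second then reads $\int\Delta(w,e+v)q(v)\,dv=0$, and the condition on $\{q(\cdot-e)\}$ gives $\Delta=0$. The influence function is therefore unique, and its variance equals the bound.
\end{proof}

\end{document}
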